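\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newenvironment{dem}[1][Proof.]{\noindent{\itshape #1} }{\hfill$\square$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Optimal global indexation of linear and convex systems\\ with the Hausdorff metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Any two closed sets of constraints can be indexed so that their Chebyshev distance equals their Hausdorff distance $\delta$. This paper determines what is lost when all closed subsets of a compact convex set $K$, in an arbitrary normed space, are indexed at once by a probability space. With the error measured in weak $L^1$, the best modulus of continuity is $\sup_r\min\{r,\delta h_K(r)\}$ up to absolute constants, for $\delta\le\mathrm{diam}\,K$. Here $h_K$ is the local metric entropy of $K$. For linear systems in $n$ variables with coefficients in the unit ball, the optimal weak $L^1$ Lipschitz constant is therefore of order $n$ for every norm. For systems of uniformly bounded and uniformly Lipschitz convex inequalities on the $n$-cube, the optimal H\"older exponent in $L^1$ is $2/(n+2)$. The construction works in every compact metric space. In particular, the subsets of any $N$-point metric space can be indexed with $L^1$ Lipschitz constant $O(\log N)$, which is the best possible order in the worst case.

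\medskip\noindent\textbf{Keywords.} Indexation $\cdot$ Hausdorff metric $\cdot$ Inequality systems $\cdot$ Metric entropy $\cdot$ Random selections

\noindent\textbf{Mathematics Subject Classification:} 90C31, 49J53, 90C34, 54C65, 46B85.
\end{abstract}

\section{Introduction}

We consider inequality systems described by a \emph{set} of constraints, with no labels attached. The two basic examples are
\begin{equation}\label{lin}
\{a'x\le b,\ (a,b)\in U\},\qquad U\subset\R^{n+1},
\end{equation}
and
\begin{equation}\label{conv}
\{f(x)\le 0,\ f\in U\},\qquad U\text{ a set of convex functions.}
\end{equation}
In both cases $U$ ranges over the family $CL(K)$ of nonempty closed subsets of a compact set $K$ of admissible constraints. Perturbations are measured by the Hausdorff distance $d_H$. Classical stability theory deals instead with labelled systems, that is, functions $\sigma:T\to K$ on a fixed index set, compared in the Chebyshev distance $d_\infty$.

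Indexations connect the two settings. C\'anovas, Henrion, L\'opez and Parra \cite{CHLP} index all sets so that distances to one nominal set are preserved, which suffices for calmness. For the Lipschitz modulus, Beer, C\'anovas, L\'opez and Parra \cite{BCLP} need to preserve the distance between two perturbed sets. They achieve this by labelling each pair anew, so the labels of a system depend on the system with which it is compared.

Our objective is to find out how well the labels can be fixed once and for all. A continuous choice in $d_\infty$ is already impossible for two-point subsets of a disc (Proposition \ref{mono}), so some labels must jump. We therefore put a probability $\Pb$ on $T$ and ask how many labels must jump, and how far. Let $\tau_K(\delta,s)$ be the best bound on
\[
\Pb\{t\in T:\|\sigma_U(t)-\sigma_V(t)\|>s\},\qquad d_H(U,V)\le\delta,
\]
that one family of indexations $(\sigma_U)_{U\in CL(K)}$ can guarantee. The main result is that, for every compact convex $K$ in every normed space,
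\begin{equation}\label{law}
c\,\min\Big\{1,\frac{\delta}{s}\,h_K(Cs)\Big\}\ \le\ \tau_K(\delta,s)\ \le\ C\,\frac{\delta}{s}\,h_K(s/C),
\end{equation}
where the left inequality requires $h_K(Cs)\ge C$. Here $h_K$ is the local metric entropy, and $c,C>0$ are absolute constants. A single family attains the upper bound for all $\delta$ and $s$. It follows, with no condition on the entropy, that the optimal modulus of continuity in weak $L^1$ has order $\sup_r\min\{r,\delta h_K(r)\}$ for $\delta\le\mathrm{diam}\,K$.

The table lists the optimal orders that we obtain, for small $\delta$ in the third row. The constants are absolute, except in that row, where they depend on $n$.
\begin{center}
\begin{tabular}{p{7.3cm}ll}
\hline
Systems & Error in & Optimal order\\ \hline
(\ref{lin}), in the unit ball of any norm & weak $L^1$ & $\min\{1,n\delta\}$\\
(\ref{lin}), at most $m\ge2$ inequalities, in the Euclidean unit ball & weak $L^1$ & constant $\min\{n,\log m\}$\\
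(\ref{conv}), $1$-Lipschitz $f:[0,1]^n\to[-1,1]$ & $L^1$ & $\delta^{2/(n+2)}$\\
subsystems of $N\ge2$ given constraints, worst case over dimensions and norms & $L^1$ & constant $\log N$\\ \hline
\end{tabular}
\end{center}

We now turn to antecedents other than \cite{BCLP,CHLP}. When the sets $U$ are themselves convex and lie in $\R^d$, the Steiner point yields Lipschitz parametrizations \cite[Chapter 9]{AF}. Here they are arbitrary closed sets, and we do not allow a system to be replaced by an equivalent one. For such sets, selections that are continuous in $L^1$ come from the theory of decomposable sets \cite{Fr}, and Ishiki \cite{Is} assigns measures of full support to compact spaces continuously. These results are qualitative. The closest quantitative result we know is due to Chazal, Cohen-Steiner and M\'erigot \cite{CCM}: the Euclidean projection onto $U$, as an element of $L^1$, is locally $1/2$-H\"older in $U$. Our indexation is a randomized approximate projection. On the unit ball of any norm in $\R^{n+1}$, Theorem \ref{upper} gives it the $L^1$ modulus $O(n\delta\log(1/\delta))$ for $\delta\le1/2$.

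The upper bound borrows from the theory of random metric partitions. Truncated exponential thresholds go back to Bartal \cite{Ba}, rates adapted to local growth to Abraham, Bartal and Neiman \cite{ABN}, and the telescoping of growth ratios to Fakcharoenphol, Rao and Talwar \cite{FRT}. Nets chosen greedily by mass are used by Ebrahimnejad and Lee \cite{EL}. Lee and Naor \cite{LN} construct random approximate projections onto a fixed set. The bound of \cite{FRT} does not pass directly to sets, because it controls the expected stretch of each pair of points, whereas $d_H$ is a supremum over pairs. The lower bound uses a conditioning argument of the kind employed for private selection by Steinke and Ullman \cite{SU}. Local entropy plays a similar role in minimax estimation \cite{LC,YB}.

The paper is organized as follows. Section 2 contains the definitions and the first estimates. Section 3 constructs the indexation, and Section 4 proves its optimality. Section 5 applies both results to linear and convex systems.

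\section{Preliminaries and first results}

Throughout, $K$ is a compact subset of a normed space with diameter $D>0$. We write $B(x,r):=\{y\in K:\|y-x\|\le r\}$, and $d(A,A')$ for the infimum of the distances between points of $A$ and of $A'$. A set is \emph{$r$-separated} if distinct points of it are at distance at least $r$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Unless stated otherwise, $\asymp$ means equality up to such constants.

\subsection{Global indexations and entropy}

A \emph{global indexation} of $K$ consists of a probability space $(T,\Pb)$ and measurable maps $\sigma_U:T\to K$, $U\in CL(K)$, such that both the range of $\sigma_U$ and the support of its law equal $U$. Put $\|g\|_{w}:=\sup_{s>0}s\,\Pb(\|g\|>s)$, the weak $L^1$ quasi-norm, and define
\begin{align*}
\tau_K(\delta,s)&:=\inf\sup\ \Pb(\|\sigma_U-\sigma_V\|>s),\\
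\omega_{K,w}(\delta)&:=\inf\sup\ \|\sigma_U-\sigma_V\|_w,\\
\omega_{K,p}(\delta)&:=\inf\sup\ (\E\|\sigma_U-\sigma_V\|^p)^{1/p},\qquad 1\le p<\infty.
\end{align*}
The infima run over all global indexations, and the suprema over all pairs with $d_H(U,V)\le\delta$. Note that $\omega_{K,w}\le\omega_{K,1}\le\omega_{K,p}$.

Let $N_K(r)$ be the least number of balls $B(x,r)$, $x\in K$, that cover $K$. The \emph{local entropy} of $K$ is
\[
h_K(r):=\max\{\log|S|:\ S\subset B(x,\rho)\text{ is $\rho/2$-separated},\ x\in K,\ \rho\ge r\}.
\]
It is nonincreasing, it vanishes for $r>2D$, and $h_K(r)\le\log N_K(r/5)$.

\begin{lem}\label{entropy}
$(i)$ For $k\ge1$ and $x\in K$, the ball $B(x,2^kr)$ is covered by at most $\exp(k\,h_K(2r))$ open balls of radius $r$ centered in $K$.

$(ii)$ If $K$ is convex, the maximum defining $h_K(r)$ is attained with $\rho=r$.

$(iii)$ If $K$ is the unit ball of a $d$-dimensional space, then $h_K(r)\le d\log5$ for all $r$, and $h_K(r)\ge d\log 2$ for $r\le1$.
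\end{lem}

\begin{dem}
The open balls of radius $\rho/2$ around a maximal $\rho/2$-separated subset of $B(x,\rho)$ cover $B(x,\rho)$. Applying this $k$ times gives $(i)$. For $(ii)$, contract $S$ toward $x$ by the factor $r/\rho$. Part $(iii)$ is the usual comparison of volumes.
\end{dem}

The next statement quantifies the familiar monodromy obstruction. We shall need it only in low dimensions.

\begin{prop}\label{mono}
Suppose that $K$ contains the disc of radius $s$ about the origin in a two-dimensional subspace. Then $\tau_K(\delta,s)\ge\frac18\min\{1,\delta/s\}$ for all $\delta>0$.
\end{prop}

\begin{dem}
Let $q:=\max\{8,\lceil4s/\delta\rceil\}$. The unit circle of a normed plane has length at most $8$. Hence there are points $v_0,\dots,v_q=-v_0$ of norm $s$ with $\|v_{i+1}-v_i\|\le\min\{\delta,s/2\}$. Put $U_i:=\{v_i,-v_i\}$ and write $\sigma_{U_i}=\epsilon_iv_i$ with $\epsilon_i=\pm1$. Since $U_q=U_0$, we have $\epsilon_q=-\epsilon_0$. So $\Pb(\epsilon_i\neq\epsilon_{i+1})\ge1/q$ for some $i$. On that event, $\|\sigma_{U_i}-\sigma_{U_{i+1}}\|\ge3s/2$.
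\end{dem}

\subsection{On the stability of a random choice}

Let $\xi_1,\xi_2,\dots$ be independent random variables in $[0,1]$. The density of $\xi_i$ is proportional to $e^{-\eta_iu}$, where $\eta_i:=2\log(i+1)$. Given $a\in[0,\infty)^k$ with at least one zero entry, set
\[
I(a):=\min\{i:\ a_i\le\xi_i\}.
\]
The instability of this choice is controlled by the position of the chosen item, however long the list is.

\begin{lem}\label{choice}
Let $a,b$ be two such vectors with $\max_i|a_i-b_i|\le\varepsilon$. Then
\[
\Pb\big(I(a)\ne I(b)\big)\le10\,\varepsilon\ \E\log\max\{2,I(a)\}.
\]
\end{lem}

\begin{dem}
Put $u_i:=\min\{a_i,b_i\}$ and $I_0:=I(u)=\min\{I(a),I(b)\}$. If $I(a)\ne I(b)$, then $u_i\le\xi_i<u_i+\varepsilon$ for $i=I_0$. The density of $\xi_i$ is decreasing, and at $v\in[0,1]$ it equals
\[
\eta_i\Big(\Pb(\xi_i\ge v)+\frac1{i(i+2)}\Big).
\]
The event $\{I_0\ge i\}$ is independent of $\xi_i$. Therefore
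\begin{align*}
\Pb\big(I(a)\ne I(b)\big)&\le\varepsilon\sum_i\Pb(I_0\ge i)\,\eta_i\Big(\Pb(\xi_i\ge u_i)+\frac1{i(i+2)}\Big)\\
&\le\varepsilon\,(\E\,\eta_{I_0}+3)\le\varepsilon\,\big(5+2\,\E\log I(a)\big).
\end{align*}
Finally, $5+2\log i\le10\log\max\{2,i\}$ for all $i\ge1$.
\end{dem}

\section{A global indexation in the Hausdorff setting}

This section uses only the distance on $K$, so it applies to every compact metric space. We begin with a reference measure. Let $\mu_k$ be the empirical measure of a $2^k$-tuple of points of $K$ with the smallest covering radius, and let $\mu:=\sum_{k\ge1}2^{-k}\mu_k$. Taking the least $k\ge1$ with $2^k\ge N_K(r)$ shows that $\mu(B(x,r))\ge(2N_K(r))^{-2}$ for all $x\in K$.

Fix $z\in K$, which will be part of the index. Let $\nu:=\frac13\mu+\frac23\,\mathrm{Dirac}_z$, and set
\[
r_j:=16^{-j}D,\qquad m_j(x):=\nu\big(B(x,r_j/3)\big),\qquad j\in\mathbb Z,\ x\in K.
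\]
Then
\begin{equation}\label{mass}
\log\frac1{m_j(x)}\le4\log\big(2N_K(r_j/3)\big).
\end{equation}

For each $j\ge1$ choose \emph{centers} $y_1,y_2,\dots$ successively. The center $y_i$ maximizes $m_j$ among the points at distance at least $r_j$ from all earlier centers. The maxima exist because $m_j$ is upper semicontinuous, and the process stops because $K$ is compact. Observe that $m_j(y_1)\ge m_j(y_2)\ge\cdots$. The nonempty sets
\[
B(y_i,2r_j)\setminus\bigcup_{l<i}B(y_l,2r_j)
\]
are the \emph{cells of level $j$}, ordered as their centers. They partition $K$ and have diameter at most $4r_j$. The next lemma says that the center of a cell dominates a whole neighborhood of the cell.

\begin{lem}\label{heavy}
If $Q$ is a cell of level $j$ with center $y_i$ and $d(x,Q)<r_j$, then $m_j(y_i)\ge m_j(x)$.
\end{lem}

\begin{dem}
Let $y_l$ be the first center with $\|x-y_l\|<r_j$. The point $x$ was eligible when $y_l$ was chosen, so $m_j(y_l)\ge m_j(x)$. The cell $Q$ meets $B(y_l,2r_j)$, so $i\le l$.
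\end{dem}

Let $\xi=(\xi_{j,i})_{j,i\ge1}$ consist of independent copies, one for each level $j$, of the sequence in Subsection 2.2. Given $U\in CL(K)$, we define sets $Q_j=Q_j^U$ satisfying
\begin{equation}\label{near}
d(Q_j,U)\le r_j/2.
\end{equation}
Start with $Q_0:=K$. Given $Q_{j-1}$, list in their order the cells $R_1,\dots,R_k$ of level $j$ with $d(R_i,Q_{j-1})\le r_{j-1}/2$. We call them the \emph{candidates}. By (\ref{near}) at level $j-1$, one of them meets $U$. Put
\begin{equation}\label{rule}
a_i^U:=\frac{2\,d(R_i,U)}{r_j},\qquad I_j^U:=\min\{i:a_i^U\le\xi_{j,i}\},\qquad Q_j:=R_{I_j^U}.
\end{equation}
Then (\ref{near}) holds at level $j$.

Every point of $Q_{j+1}$ is within $r_j/2+4r_{j+1}=\frac34r_j$ of $Q_j$. Hence the sets $Q_j$ converge to a point $\sigma_U(z,\xi)$. It belongs to $U$ by (\ref{near}), and
\begin{equation}\label{drift}
d\big(\sigma_U(z,\xi),Q_j^U\big)\le\tfrac45r_j\qquad(j\ge0).
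\end{equation}
In particular,
\begin{equation}\label{agree}
Q_j^U=Q_j^V\quad\Longrightarrow\quad\|\sigma_U-\sigma_V\|\le6r_j.
\end{equation}

The key step is to charge the choice at each level to the growth of $\nu$ around the \emph{final} point. Write $\gamma_j(x):=\log\big(m_{j-3}(x)/m_j(x)\big)\ge0$.

\begin{lem}\label{charge}
At level $j\ge1$, the number $k$ of candidates satisfies $\log k\le8h_K(r_j)$. Moreover, if $a_1^U>0$, then
\[
\log\max\{2,I_j^U\}\le\min\{\log k,\ \gamma_j(\sigma_U)\}.
\]
\end{lem}

\begin{dem}
Put $x:=\sigma_U$. By (\ref{drift}), the center of every candidate is within $(\frac45+4+\frac12)r_{j-1}+2r_j<87r_j$ of $x$. These centers are $r_j$-separated. Lemma \ref{entropy}$(i)$, with eight steps and $r=r_j/2$, gives the first claim.

Assume $a_1^U>0$. Since some $a_i^U$ vanishes, $k\ge2$, and so $\max\{2,I_j^U\}\le k$. By (\ref{drift}) and Lemma \ref{heavy}, the center $y$ of $Q_j^U$ satisfies $m_j(y)\ge m_j(x)$. The centers of the earlier candidates satisfy this too. If $I_j^U=1$, we get a second such center from the cell of level $j$ that contains $x$. This cell is not $R_1$, because $R_1$ misses $U$.

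We have found $\max\{2,I_j^U\}$ disjoint balls of radius $r_j/3$, each of $\nu$-measure at least $m_j(x)$. All of them lie in $B(x,88r_j)\subset B(x,r_{j-3}/3)$. This proves the second claim.
\end{dem}

Let $T$ be the set of pairs $(z,\xi)$, with the completed product of $\mu$ and the law of $\xi$. Each $\sigma_U$ is measurable, since $\mu$ is concentrated on a countable set.

\begin{theo}\label{upper}
For every compact $K$, the maps $\sigma_U$ form a global indexation. Let $U,V\in CL(K)$ and $\delta:=d_H(U,V)$. Then:

$(i)$ $\|\sigma_U(z,\xi)-z\|\le80\,d(z,U)$ for all $(z,\xi)\in T$;

$(ii)$ $\Pb(\|\sigma_U-\sigma_V\|>s)\le C\,\dfrac\delta s\,h_K(s/96)$ for all $s>0$;

$(iii)$ $\E\|\sigma_U-\sigma_V\|\le C\inf_{r>0}\big(r+\delta\log(2N_K(r))\big)$.
\end{theo}

\begin{dem}
$(i)$ At each level, $m_j(y_1)\ge m_j(z)\ge2/3$, which forces $z\in B(y_1,r_j/3)$. Thus the first cell contains $B(z,r_j)$. Suppose $d(z,U)\le r_J$. By induction on $j=1,\dots,J$, the first cell is the first candidate, it meets $U$, and it is chosen. So $z\in Q_J$, and $\|\sigma_U-z\|\le5r_J$ by (\ref{drift}). Take the largest admissible $J\ge0$, or let $J\to\infty$ if $z\in U$. This proves $(i)$.

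It follows that $\sigma_U$ has range $U$. It also follows that $\|\sigma_U(z,\xi)-u\|\le81\|z-u\|$ for $u\in U$. Since $\mu$ has full support, the law of $\sigma_U$ has support $U$.

For the remaining parts it suffices to work with $z$ fixed. Let $E_j$ be the event that $j$ is the first level with $Q_j^U\ne Q_j^V$. Condition on the thresholds of the levels before $j$, and suppose that the two sequences agree so far. They then have the same candidates, and $|a_i^U-a_i^V|\le2\delta/r_j$ for all $i$. If $a_1^U=a_1^V=0$, both choose $R_1$. Otherwise, apply Lemmas \ref{choice} and \ref{charge} to a set among $U,V$ whose first entry is positive. Removing the conditioning gives
\begin{align}
\Pb(E_j)&\le\frac{160\,\delta}{r_j}\,h_K(r_j),\label{E1}\\
\Pb(E_j)&\le\frac{20\,\delta}{r_j}\,\E\big(\gamma_j(\sigma_U)+\gamma_j(\sigma_V)\big).\label{E2}
\end{align}

$(ii)$ We may assume $s<D$. Let $J$ be the least level with $6r_J\le s$, so that $r_J>s/96$. By (\ref{agree}) and (\ref{E1}),
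\[
\Pb(\|\sigma_U-\sigma_V\|>s)\le\sum_{j=1}^J\Pb(E_j)\le\frac{171\,\delta}{r_J}\,h_K(r_J).
\]

$(iii)$ Fix $r>0$. We may assume $3r\le D$. Let $J\ge0$ be the largest level with $r_J\ge3r$, so that $r_J<48r$. For every $x\in K$, telescoping and (\ref{mass}) give
\[
\sum_{j=1}^J\gamma_j(x)\le3\log\frac1{m_J(x)}\le12\log(2N_K(r)).
\]
Hence, by (\ref{agree}) and (\ref{E2}),
\[
\E\|\sigma_U-\sigma_V\|\le6r_J+\sum_{j=1}^J6r_{j-1}\Pb(E_j)\le288\,r+C\delta\log(2N_K(r)).
\]
\end{dem}

\section{Optimality for convex sets of constraints}

We first prove a lower bound on the edges of a simplex, and then place those edges inside $K$. Nothing in this argument uses the conditions on range and support. It applies to any way of choosing a random point from each finite set.

Let $\Gamma$ be the set of probability vectors in $\R^M$ with at most two nonzero entries. Denote by $e_1,\dots,e_M$ its vertices and by $|\cdot|$ the maximum norm. For $w\in\R^M$ put $g_i(w):=\max_lw_l-w_i$. For every $k$ with $g_k(w)\le1$ and every $i$, define
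\[
p^{ki}(w):=(1-t)e_k+te_i,\qquad t:=\min\big\{1-g_k(w),\ (2-g_i(w))_+\big\}.
\]
Let $A(w)\subset\Gamma$ be the set of these points. It has at most $M^2$ elements, and at most two of them lie in the interior of any edge. Every element is supported on $\{i:g_i(w)\le2\}$. Thus choosing a point of $A(w)$ amounts to naming almost maximal entries of $w$.

\begin{lem}\label{move}
If $0\le\tilde w_i-w_i\le\theta\le1$ for all $i$, then $d_H(A(w),A(\tilde w))\le2\theta$.
\end{lem}

\begin{dem}
We use only the symmetric fact that $|g_i(w)-g_i(\tilde w)|\le\theta$ for all $i$. Take $p^{ki}(w)\in A(w)$. If $g_k(\tilde w)\le1$, this point is within $\theta$ of $p^{ki}(\tilde w)$. Otherwise $g_k(w)>1-\theta$, so it is within $\theta$ of $e_k$. In that case choose $l$ with $g_l(\tilde w)=0$. Since $g_k(\tilde w)\le1+\theta$, the point $p^{lk}(\tilde w)$ is also within $\theta$ of $e_k$.
\end{dem}

\begin{lem}\label{graph}
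Let $\ell\ge3$ be an integer, $M:=2^{\ell+2}$ and $\theta:=3/\ell$.

$(i)$ Suppose that random points $p(w)\in A(w)$, $w\in\theta\mathbb Z^M$, are given on one probability space. Then there are $w\in\theta\mathbb Z^M$ and $y\in\{0,1\}^M$ with
\begin{equation}\label{seventh}
\E\min\big\{1,\ 2|p(w+\theta y)-p(w)|\big\}\ge1/7.
\end{equation}

$(ii)$ Suppose that $\ell\ge3000$ and that such points are given for all $w\in\R^M$. Then for every $\varepsilon>0$ there are $u,v\in\R^M$ with $d_H(A(u),A(v))\le\varepsilon$ and
\[
\Pb\big(|p(u)-p(v)|>1/250\big)\ge\tfrac1{98}\min\{1,\ell\varepsilon\}.
\]
\end{lem}

\begin{dem}
$(i)$ Let $G_i$ and $Y_i$, $1\le i\le M$, be independent of each other and of the given random points. Take $\Pb(G_i=k)=2^{-k-1}$ for $k\ge0$, and $Y_i$ uniform on $\{0,1\}$. Put $Z:=G+Y$. By independence,
\[
\E\,Y'p(\theta G)=1/2.
\]
On the other hand, $\E(Y_i\mid Z)=2/3$ whenever $Z_i\ge1$. Moreover,
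\[
\Pb(\max_iZ_i<\ell)\le(1-2^{-\ell})^M\le e^{-4}.
\]
If $\max_iZ_i\ge\ell$, then $\max_i\theta Z_i\ge3$, so $p(\theta Z)$ is supported on $\{i:Z_i\ge1\}$. Consequently
\[
\E\,Y'p(\theta Z)\ge\tfrac23(1-e^{-4})>\tfrac12+\tfrac17.
\]
Some value $(w,y)$ of $(\theta G,Y)$ therefore satisfies $\E\,y'(p(w+\theta y)-p(w))\ge1/7$. A difference of two points of $\Gamma$ has at most two positive entries, whose sum is at most $1$. This gives (\ref{seventh}).

$(ii)$ Take $w,y$ from $(i)$ and let $q:=\lceil2\theta/\varepsilon\rceil$. For $0\le k\le q$ put $w^k:=w+(k/q)\theta y$ and $p^k:=p(w^k)$. By Lemma \ref{move}, consecutive sets $A(w^k)$ are within $\varepsilon$ of each other, and all of them are within $2\theta\le1/500$ of $A(w)$. By (\ref{seventh}),
\begin{equation}\label{far}
\Pb(|p^q-p^0|>1/28)\ge1/14.
\end{equation}

We claim that such a displacement cannot consist of small steps. Suppose that $|p^{k+1}-p^k|\le1/250$ for all $k$. Choose $a^k\in A(w)$ within $1/500$ of $p^k$, with $a^0=p^0$. Consecutive points $a^k$ are then within $\beta:=1/125$ of each other. If a point of $\Gamma$ has two entries larger than $\beta$, every point of $\Gamma$ within $\beta$ of it lies in the interior of the same edge. Recall that this interior contains at most two points of $A(w)$.

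It follows that, if some $a^k$ has two entries larger than $2\beta$, the whole sequence takes at most two values and has diameter at most $\beta$. Otherwise every $a^k$ is within $2\beta$ of a vertex. Since $5\beta<1$, it is always the same vertex, and the diameter is at most $4\beta$. In both cases $|p^q-p^0|\le4\beta+1/500<1/28$, which proves the claim.

By (\ref{far}), some step therefore exceeds $1/250$ with probability at least $1/(14q)$. To finish, note that $q\le7/\min\{1,\ell\varepsilon\}$.
\end{dem}

The following lemma embeds $\Gamma$ with bounded distortion, whatever the norm.

\begin{lem}\label{position}
Let $S$ be a finite $r/2$-separated subset of a ball of radius $r$ in a normed space. If $M\ge4$ and $|S|>65^2M^4$, there are $v_1,\dots,v_M\in S$ such that $\pi(p):=\sum_ip_iv_i$ satisfies
\[
\frac r8\,|p-\tilde p|\le\|\pi(p)-\pi(\tilde p)\|\le4r\,|p-\tilde p|\qquad(p,\tilde p\in\Gamma).
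\]
\end{lem}

\begin{dem}
For $a,b,f\in S$ let
\[
P(a,b,f):=\{a+\alpha(b-a)+\beta(f-a):\ |\alpha|,|\beta|\le1\}.
\]
Rounding $\alpha$ and $\beta$ to multiples of $1/32$ moves a point by at most $r/16$. So the closed $r/8$-neighborhood of $P(a,b,f)$ is covered by $65^2$ balls of radius $3r/16$. Each of these contains at most one point of $S$.

Draw $v_1,\dots,v_M$ independently and uniformly from $S$. By the union bound, with positive probability
\[
d\big(v_i,P(v_j,v_k,v_l)\big)>r/8\quad\text{for all distinct }i,j,k,l.
\]
Fix such a sample, and let $u:=p-\tilde p\ne0$. This vector has zero sum and is supported on four distinct indices $i,j,k,l$, where we take $|u_i|=|u|$. Then $\sum_tu_tv_t/u_i$ equals $v_i$ minus a point of $P(v_j,v_k,v_l)$, which gives the lower bound. For the upper bound, subtract the center of the ball from every $v_t$ and use the triangle inequality.
\end{dem}

\begin{theo}\label{lower}
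Let $K$ be compact and convex, let $r>0$, and let $12000\le H\le h_K(r)$. Suppose that a random point $\sigma_U\in U$ is given, on one probability space, for each nonempty $U\subset K$ with at most $e^H$ points. Then for every $\delta>0$ two of these sets satisfy $d_H(U,V)\le\delta$ and
\[
\Pb\Big(\|\sigma_U-\sigma_V\|>\frac r{2000}\Big)\ge\frac1{2000}\min\Big\{1,\frac{\delta H}r\Big\}.
\]
\end{theo}

\begin{dem}
Put $\ell:=\lfloor H/4\rfloor$ and $M:=2^{\ell+2}$. Then $\ell\ge\max\{3000,H/5\}$ and $65^2M^4<e^H$. Lemmas \ref{entropy}$(ii)$ and \ref{position} provide $\pi$, and $\pi(\Gamma)\subset K$ by convexity. The sets $\pi(A(w))$ have at most $M^2\le e^H$ points. Apply Lemma \ref{graph}$(ii)$ to $p(w):=\pi^{-1}(\sigma_{\pi(A(w))})$ with $\varepsilon:=\delta/(4r)$, and take $U:=\pi(A(u))$ and $V:=\pi(A(v))$.
\end{dem}

Theorems \ref{upper}$(ii)$ and \ref{lower} prove (\ref{law}). Some lower bound on the entropy is needed in Theorem \ref{lower}: on a segment, the least point of $U$ is a $1$-Lipschitz choice. The next result has no such restriction.

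\begin{theo}\label{main}
Let $K$ be a compact convex subset of a normed space. For $0<\delta\le D$,
\[
\omega_{K,w}(\delta)\ \asymp\ \sup_{r>0}\,\min\{r,\ \delta\,h_K(r)\}.
\]
The indexation of Theorem \ref{upper} attains this order for all such $\delta$ simultaneously.
\end{theo}

\begin{dem}
For that indexation and $d_H(U,V)\le\delta$, we have
\[
s\,\Pb(\|\sigma_U-\sigma_V\|>s)\le\min\{s,\ C\delta\,h_K(s/96)\},
\]
which gives the upper bound. Conversely, fix $r>0$. If $h_K(r)\ge12000$, Theorem \ref{lower} yields $\omega_{K,w}(\delta)\ge c\min\{r,\delta h_K(r)\}$. Otherwise, two singletons at distance $\delta$ give $\omega_{K,w}(\delta)\ge\delta\ge\delta h_K(r)/12000$.
\end{dem}

\section{Application to linear and convex systems}

We start with systems (\ref{lin}). Every linear inequality can be scaled so that its coefficient vector lies in the unit ball of $\R^{n+1}$. The order of the answer does not depend on the norm.

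\begin{cor}\label{ball}
Let $K$ be the unit ball of any norm on $\R^{n+1}$, $n\ge1$, and let $0<\delta\le1$. Then:

$(i)$ $\tau_K(\delta,s)\asymp\min\{1,n\delta/s\}$ for $0<s\le1/2000$;

$(ii)$ $\omega_{K,w}(\delta)\asymp\min\{1,n\delta\}$;

$(iii)$ $\omega_{K,p}(\delta)\asymp\min\{1,n\delta\}^{1/p}$ for $1<p<\infty$, with constants depending only on $p$.
\end{cor}

\begin{dem}
By Lemma \ref{entropy}$(iii)$, the indexation of Theorem \ref{upper} satisfies
\begin{equation}\label{balltail}
\Pb(\|\sigma_U-\sigma_V\|>s)\le Cn\,d_H(U,V)/s\qquad(s>0).
\end{equation}
Together with $\|\sigma_U-\sigma_V\|\le2$, this gives all the upper bounds; for $(iii)$, integrate against $ps^{p-1}$ over $[0,2]$.

If $(n+1)\log2\ge12000$, the lower bound in $(i)$ is Theorem \ref{lower} with $r=2000s$. For the remaining $n$ it is Proposition \ref{mono}. Taking $s=1/2000$ gives the other two lower bounds.
\end{dem}

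\begin{rem}
\emph{For $p=1$ and $\delta\le1/2$, Theorem \ref{upper}$(iii)$ with $r=\delta$ gives $\omega_{K,1}(\delta)\le Cn\delta\log(1/\delta)$. This exceeds $n\delta$ by a logarithm. The exact order of $\omega_{K,1}$ for the ball is not determined in this paper.}
\end{rem}

\subsection{The case of finitely many inequalities}

Suppose first that all systems are drawn from a fixed list of $N$ constraints. A Lipschitz estimate then holds in $L^1$ itself. It does not depend on the dimension, on the norm, or on how close the constraints are to each other.

\begin{cor}\label{pool}
Let $N\ge2$.

$(i)$ Every metric space $(K,d)$ with $N$ points has a global indexation such that
\[
\E\,d(\sigma_U,\sigma_V)\le C\log N\ d_H(U,V)\quad\text{for all }U,V\in CL(K).
\]

$(ii)$ Every normed space of dimension at least $C\log N$ contains a set $K$ of at most $N$ points with the following property. For any random points $\sigma_U\in U$, $U\in CL(K)$, there are $U\ne V$ with $\E\|\sigma_U-\sigma_V\|\ge c\log N\,d_H(U,V)$.
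\end{cor}

\begin{dem}
For $(i)$, let $r\to0$ in Theorem \ref{upper}$(iii)$.

For $(ii)$, two points suffice if $N<3\cdot4^5$. Otherwise let $\ell\ge3$ be the largest integer with $\ell M^2\le N$, where $M=2^{\ell+2}$. Then $\ell\asymp\log N$. Lemmas \ref{entropy} and \ref{position}, applied in the unit ball of a subspace of dimension $\lceil C\log N\rceil$, provide $\pi$ with $r=1$. Let $K$ be the image under $\pi$ of the points of $\Gamma$ with entries in $\ell^{-1}\mathbb Z$. It has at most $\ell M^2$ points, and it contains $\pi(A(w))$ for every $w\in\theta\mathbb Z^M$. By Lemmas \ref{move} and \ref{graph}$(i)$, two of these sets satisfy $d_H(U,V)\le24/\ell$ and $\E\|\sigma_U-\sigma_V\|\ge1/112$.
\end{dem}

For the Euclidean norm we can also treat ordinary systems whose coefficients vary freely. We use a random projection, following Johnson and Lindenstrauss \cite{JL}.

\begin{cor}\label{finite}
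Let $n\ge1$ and $m\ge2$. Consider the nonempty subsets of the Euclidean unit ball of $\R^{n+1}$ with at most $m$ points. Let $L$ be the infimum of the constants for which these sets have indexations, on a common probability space, with $\|\sigma_U-\sigma_V\|_w\le L\,d_H(U,V)$ for all pairs. Then $L\asymp\min\{n,\log m\}$.
\end{cor}

\begin{dem}
Put $H:=\min\{(n+1)\log2,\log m\}$. If $H\ge12000$, Theorem \ref{lower} with $r=1$ and $\delta=1/H$ gives $L\ge cH$. Otherwise use $L\ge1$, which follows from singletons.

By (\ref{balltail}), $L\le Cn$. It remains to prove $L\le C\log m$. Let $k:=4\lceil\log(2m)\rceil$, and let $\sigma^0$ be the indexation of Theorem \ref{upper} for the Euclidean unit ball of $\R^k$. Take an independent standard Gaussian $k\times(n+1)$ matrix $G$, and put $\Pi:=G/\|G\|$, where $\|G\|$ is the operator norm. For each fixed $U$, the map $\Pi$ is almost surely injective on $U$. Define $\sigma_U$ as the lexicographically first point of $U$ that $\Pi$ sends to $\sigma^0_{\Pi U}$. Every point of $U$ is then chosen with positive probability.

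Fix $U\ne V$. Let $\alpha$ and $\beta$ be the least and the greatest of the ratios $\|\Pi(x-y)\|/\|x-y\|$ over distinct $x,y\in U\cup V$. Then $d_H(\Pi U,\Pi V)\le\beta\,d_H(U,V)$, and (\ref{balltail}) gives
\[
\Pb(\|\sigma_U-\sigma_V\|>s\mid G)\le\Pb(\|\sigma^0_{\Pi U}-\sigma^0_{\Pi V}\|>\alpha s\mid G)\le\frac{Ck\,d_H(U,V)}s\cdot\frac\beta\alpha.
\]
There are at most $2m^2$ variables $W=\|G(x-y)\|^2/(k\|x-y\|^2)$, each with law $\chi_k^2/k$. By Stirling's formula,
\[
\E\,W^{\pm k/4}=(2/k)^{\pm k/4}\,\frac{(k/2\pm k/4-1)!}{(k/2-1)!}\le C^k.
\]
Hence $\E\max W^{\pm1}\le(2m^2C^k)^{4/k}\le C$. The Cauchy--Schwarz inequality yields $\E(\beta/\alpha)\le C$.
\end{dem}

\subsection{The case of convex inequalities}

When the entropy grows polynomially, the optimal modulus is of H\"older type, and we can compute its exponent.

\begin{cor}\label{holder}
Let $K$ be compact and convex. Suppose that, for some $\alpha>0$, the quantity $r^\alpha\log N_K(r)$ stays between two positive constants as $r\to0$. If $1\le p<\infty$ and $p\ne1+\alpha$, then for small $\delta$
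\[
\omega_{K,p}(\delta)\asymp\delta^{\min\{1/p,\ 1/(1+\alpha)\}},
\]
with constants depending on $K$ and $p$.
\end{cor}

\begin{dem}
In this proof the constants may depend on $K$ and $p$. We have $h_K(r)\le Cr^{-\alpha}$ for all $r$. Lemma \ref{entropy}$(i)$ gives
\[
\log N_K(r)\le\log N_K(2^kr)+k\,h_K(r).
\]
Fixing a large $k$, we deduce that $h_K(r)\ge cr^{-\alpha}$ for small $r$.

By Theorem \ref{upper}$(ii)$, whenever $d_H(U,V)\le\delta$,
\[
\E\|\sigma_U-\sigma_V\|^p\le\int_0^Dps^{p-1}\min\{1,C\delta s^{-1-\alpha}\}\,ds.
\]
The integral is at most $C\delta^{p/(1+\alpha)}$ if $p<1+\alpha$, and at most $C\delta$ if $p>1+\alpha$.

Conversely, Theorem \ref{main} gives $\omega_{K,p}(\delta)\ge\omega_{K,w}(\delta)\ge c\,\delta^{1/(1+\alpha)}$. Theorem \ref{lower}, with a fixed $r$ such that $h_K(r)\ge12000$, gives $\omega_{K,p}(\delta)\ge c\,\delta^{1/p}$.
\end{dem}

Finally, consider systems (\ref{conv}). Let $K_n$ be the set of $1$-Lipschitz convex functions $f:[0,1]^n\to[-1,1]$, with the supremum norm. It is compact and convex. By Bronshtein's theorem \cite{Br}, $r^{n/2}\log N_{K_n}(r)$ stays between two positive constants, depending on $n$, as $r\to0$. So Corollary \ref{holder} applies with $\alpha=n/2$.

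\begin{cor}
Let $n\ge1$, $1\le p<\infty$ and $p\ne1+n/2$. For small $\delta$, with constants depending on $n$ and $p$,
\[
\omega_{K_n,p}(\delta)\asymp\delta^{\min\{1/p,\ 2/(n+2)\}}.
\]
In particular, the systems $U\in CL(K_n)$ have a global indexation that is H\"older continuous into $L^1$ with exponent $2/(n+2)$, and none with a larger exponent.
\end{cor}

\end{document}
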